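# Adaptive Penalty Updates for Pointwise Constraints and the Maximal Function of the Lagrange Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the limit of the penalty parameters produced by the exact penalty method with adaptive updates when the constraint is imposed pointwise, so that the parameter is a function. For two classes of problems this limit behaves like a maximal function of the Lagrange multiplier. For obstacle problems governed by a Dirichlet form, we bound it at almost every point by twice the least scalar parameter that removes the violation at that point, plus the parameter after the first update. For the Laplacian we obtain pointwise upper and lower bounds by Hardy–Littlewood maximal functions. In particular, for a multiplier supported inside the contact set, the parameters stay bounded in $L^1$ exactly when the multiplier lies in $L\log L$. For smooth, possibly nonconvex problems with isolated active points we find exact asymptotics with universal constants. Near a touch point $t_j$ with multiplier $\lambda_j$ the limit is asymptotic to $3\lambda_j/(8|t-t_j|)$. The norm of the parameter is logarithmic in the accuracy, while a scalar parameter must grow polynomially.

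## 1 Introduction

Exact penalty functions go back to Eremin [1] and Zangwill [2]. For a continuum of constraints $g(x,t)\le 0$, $t\in T$, as in semi-infinite programming, optimal control and obstacle problems, the natural analogue of the $\ell_1$ penalty is the integral of the violation. Its exactness depends on the regularity of the Lagrange multiplier. It is exact for obstacle problems with bounded multipliers [3], but it fails to be exact at isolated active points, which has led to other constructions [4, 5].

Another option is to penalize each constraint with its own parameter [6, 7]. Dolgopolik [8] developed a general theory of such vectorial parameters and, building on Burachik, Kaya and Price [7], proposed to increase the parameter in proportion to the violation. For a state constraint his rule reads
$$\tau_{n+1}(t)=\tau_n(t)+s_n\max\{0,g(x_n,t)\}. \tag{1}$$
The convergence theorem in [8] concerns finitely many constraints. In that setting the paper also asks whether exactness keeps the parameters bounded.

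Since (1) is a supergradient step for the dual function, standard arguments control $\tau_n$ in $L^2$ when an exact parameter in $L^2$ exists. They give no pointwise information, and multipliers of state constraints are often only measures. Estimates of the violation are available for the quadratic penalty with a scalar parameter [9], and a spatially varying parameter of a different kind is used in [10]. We know of no result on the shape of the functions generated by (1).

These functions increase with $n$, so they have a pointwise limit $\tau_\infty$. We ask what this limit is, and how it compares with the scalar parameter needed for the same task.

The first part of the paper treats obstacle problems with arbitrary multipliers. Let $c(t)$ be the least scalar parameter for which the penalized solution is feasible at $t$. For constant steps we prove that $\tau_\infty\le\tau_2+2c$, whatever the dimension, the coefficients or the mesh. A lower bound then connects $\tau_\infty$ with the maximal function of the multiplier. It follows that for state constraints exactness does not imply boundedness of the parameters, and that the threshold for boundedness is $L\log L$.

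The second part treats smooth problems with isolated active points, where there is no maximum principle and we do not assume convexity. We show that $\tau_n$ approaches an explicit self-similar profile.

Several of our tools are borrowed. The scalar penalized obstacle problem acts as a Calderón–Zygmund decomposition. This idea goes back to Brezis and Strauss [11], and it was recently used to obtain dimension-free estimates for Riesz transforms [12, 13]. Estimates of a free boundary through a maximal function are known for partial balayage [14]. Comparison with a self-similar solution is a standard device for nonlinear diffusions [15]. Maximal functions also appear, by a different mechanism, in online covering [16].

Section 2 introduces the problem and the method. Obstacle problems are studied in Section 3, and isolated active points in Section 4.

## 2 Penalty Functions for Pointwise Constraints

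Let $X$ be a real Hilbert space, $Q\subseteq X$, and let $(T,m)$ be a finite measure space. We write $L^p=L^p(T,m)$ and $u_+=\max\{0,u\}$. Consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad g(x,t)\le 0\ \text{ for a.e. } t\in T,\quad x\in Q, \tag{$\mathcal P$}$$
with optimal value $f_*$. For a function $\tau\ge0$ put
$$\varphi(x)=g(x,\cdot)_+,\qquad \Phi_\tau(x)=f(x)+\int_T\tau\,\varphi(x)\,dm .$$
A finite set $T$ gives the $\ell_1$ penalty function with one parameter per constraint, and an interval gives the penalty function of [8, Example 3]. In the latter case $\varphi$ takes values in $C(T)$, so the dual norm of $\tau$ is $\|\tau\|_1$. We study the following instance of [8, Algorithmic Pattern 2].

> **Algorithmic Pattern 1.**
>
> **Initial data.** A constant $\tau_1>0$.
>
> **Main step.** Let $x_n$ be a global minimizer of $\Phi_{\tau_n}$ on $Q$, and put $\varphi_n=\varphi(x_n)$. Choose $s_n>0$ and set $\tau_{n+1}=\tau_n+s_n\varphi_n$.

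If some $x_n$ is feasible, we continue the sequence as a constant one. We put
$$S_0=0,\qquad S_n=s_1+\dots+s_n,\qquad \tau_\infty=\lim_n\tau_n .$$
The two step rules suggested in [8] are constant steps and $s_n=\gamma/\|\varphi_n\|_\infty$.

When $T\subset\mathbb R^d$, the measure $m$ is the Lebesgue measure, and
$$M\mu(t)=\sup_{r>0}\frac{\mu(B(t,r))}{m(B(t,r))}$$
is the Hardy–Littlewood maximal function of a measure $\mu\ge0$. The letter $C$ denotes positive constants that may change from line to line.

**Example 1.** Minimize $\frac12\int_0^1u^2\,dt$ subject to $\dot x=u$, $x(0)=x(1)=0$ and $x\le\psi$. Suppose that $\psi$ is convex and Lipschitz, and $\psi(0)=\psi(1)=0$. Then the solution is $x_*=\psi$ and the multiplier is $\psi''$. Every finite nonnegative measure on $(0,1)$ arises in this way.

**Example 2** (the Bryson–Denham problem [17]). Minimize $\frac12\int_0^1u^2\,dt$ subject to $\ddot x=u$, $x(0)=x(1)=0$, $\dot x(0)=-\dot x(1)=1$ and $x\le\ell$, where $1/6<\ell<1/4$. The solution is symmetric about $1/2$, and on $[0,1/2]$ it equals
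$$t-4(1-3\ell)t^2+4(1-4\ell)t^3 .$$
It touches the constraint only at $t=1/2$, where $\ddot x_*=4-24\ell<0$. The multiplier is $48(1-4\ell)\delta_{1/2}$.

## 3 A Pointwise Comparison Principle for Obstacle Problems

In this section $Q=X$, the space $X$ is densely and continuously embedded in $L^2$, and its inner product $a$ is a *Dirichlet form*. This means that $\chi(x)\in X$ and $a(\chi(x),\chi(x))\le a(x,x)$ for every $x\in X$ and every 1-Lipschitz $\chi\colon\mathbb R\to\mathbb R$ with $\chi(0)=0$. Examples include uniformly elliptic forms with measurable coefficients on $H_0^1$ and fractional Laplacians on bounded domains. For finite $T$, they include positive definite diagonally dominant matrices with nonpositive off-diagonal entries.

Let $A\colon X\to X^*$ be the operator of $a$, and let $R_S=(S+A)^{-1}$ for $S>0$. Inequalities in $X^*$ are tested against nonnegative elements of $X$, and inequalities between functions hold a.e. The operator $R_S$ preserves order, $SR_S1\le1$, and $SR_S\to I$ strongly in $L^2$ and in $X$ as $S\to\infty$ [18, Ch. 1].

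For nondecreasing $\chi$ as above, the definition applied to $2\chi-\mathrm{id}$ gives
$$a(x,\chi(x))\ge a(\chi(x),\chi(x)). \tag{2}$$
We also need Kato's inequality:
$$v\in X,\ Av=h\in L^2\quad\Longrightarrow\quad Av_+\le h\,1_{\{v>0\}}. \tag{3}$$
To obtain it, note that $R_Sv_+\ge(R_Sv)_+$. Hence
$$R_SAv_+=v_+-SR_Sv_+\le 1_{\{v>0\}}(v-SR_Sv)=1_{\{v>0\}}R_Sh .$$
Multiply by $S$ and let $S\to\infty$.

The obstacle problem is $(\mathcal P)$ with
$$f(x)=\tfrac12a(x,x)-\langle\nu,x\rangle,\qquad g(x,\cdot)=x-\psi,$$
where $\nu\in X^*$, $\psi\in L^2$, and $\min\{x,\psi\}\in X$ for all $x\in X$. It has a unique solution $x_*$, and $\{x_*=\psi\}$ is called the *contact set*. The multiplier $\lambda=\nu-Ax_*$ satisfies
$$\lambda\ge0,\qquad \langle\lambda,x-x_*\rangle\le0\quad\text{for all feasible }x. \tag{4}$$
Its mass is $\|\lambda\|=\sup\{\langle\lambda,y\rangle\mid y\in X,\ 0\le y\le1\}$. We write $\lambda\in L^p$ if $\lambda$ acts by integration against a nonnegative function in $L^p$.

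If $\lambda\in L^1$ and $\tau\ge\lambda$, then (4) applied to $\min\{x,\psi\}$ gives
$$\Phi_\tau(x)\ge f(x)+\langle\lambda,x-x_*\rangle=f_*+\tfrac12a(x-x_*,x-x_*).$$
Thus the penalty function is globally exact whenever $\lambda\in L^1$.

For $0\le\tau\in L^2$ the function $\Phi_\tau$ has a unique minimizer $x_\tau$. The optimality condition is $Ax_\tau+\lambda_\tau=\nu$, where
$$0\le\lambda_\tau\le\tau,\qquad \lambda_\tau=\tau\ \text{ on }\{x_\tau>\psi\},\qquad\lambda_\tau=0\ \text{ on }\{x_\tau<\psi\}. \tag{5}$$
Below, $\chi_\varepsilon(u)=\min\{u_+/\varepsilon,1\}$.

**Lemma 1.** *If $\tau\le\tau'$, then $x_*\le x_{\tau'}\le x_\tau$. Moreover, $\int_{\{x_\tau>\psi\}}\tau\,dm\le\|\lambda\|$. If $\lambda\in L^1$, the right-hand side can be replaced by $\int_{\{x_\tau>\psi\}}\lambda\,dm$.*

*Proof.* Let $v=x_{\tau'}-x_\tau$. Where $v>0$, either $x_{\tau'}>\psi$ or $x_\tau<\psi$, and in both cases $\lambda_\tau\le\lambda_{\tau'}$. Hence $a(v,v_+)\le0$, and $v_+=0$ by (2). For $v=x_*-x_\tau$ we have $\lambda_\tau=0$ on $\{v>0\}$. So $a(v,v_+)=-\langle\lambda,v_+\rangle\le0$, and again $v_+=0$.

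Now put $w=x_\tau-x_*$ and $p=\varphi(x_\tau)\in X$. Then $0\le p\le w$ and $Aw=\lambda-\lambda_\tau$, while $\langle\lambda,w-p\rangle\le0$ by (4). Using (2) and the inequality $\chi_\varepsilon(w)\le\chi_\varepsilon(p)+(w-p)/\varepsilon$, we get
$$\int\tau\chi_\varepsilon(p)\,dm\le\int\lambda_\tau\chi_\varepsilon(w)\,dm\le\langle\lambda,\chi_\varepsilon(w)\rangle\le\langle\lambda,\chi_\varepsilon(p)\rangle .$$
Let $\varepsilon\to0$. ∎

**Definition 1.** Let $x^\alpha$ be the minimizer for the constant parameter $\alpha>0$. The *scalar threshold* at $t\in T$ is
$$c(t)=\inf\{\alpha\in\mathbb Q,\ \alpha>0\mid x^\alpha(t)\le\psi(t)\}\in[0,+\infty].$$

By Lemma 1, the scalar penalty method violates the constraint at $t$ when $\alpha<c(t)$ and satisfies it when $\alpha>c(t)$. To compare $\tau_\infty$ with $c$, we use a maximum principle for accumulated updates.

**Lemma 2.** *Let $y_1\ge y_2\ge\dots\ge0$ belong to $X$, and put $Y_n=\sum_{k\le n}s_ky_k$, $Y_0=0$. Suppose that for some $\beta\ge0$ and some measurable set $E$,*
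$$Ay_n\le\Big(\beta-\frac{Y_{n-1}+Y_n}{2}\Big)1_{E\cap\{y_n>0\}}\qquad\text{for all }n.$$
*Then $Y_N\le2\beta$ for all $N$.*

*Proof.* Multiplying by $s_n$ and summing over $n\le N$ gives $AY_N\le H$, where $H\in L^2$ vanishes outside $E$.

Fix a point of $E$ at which $Y_N>0$, and let $k\le N$ be the last index with $y_k>0$ there. Since $y_n$ is nonincreasing, $Y_n\ge S_nY_k/S_k=S_nY_N/S_k$ for $0\le n\le k$. Also $\sum_{n\le k}s_n(S_{n-1}+S_n)=S_k^2$. At this point, therefore,
$$H=\sum_{n\le k}s_n\Big(\beta-\frac{Y_{n-1}+Y_n}{2}\Big)\le S_k\Big(\beta-\frac{Y_N}{2}\Big).$$
So $H\le0$ on $\{Y_N>2\beta\}$. Testing with $(Y_N-2\beta)_+$ and applying (2) shows that this function is zero. ∎

**Theorem 1 (Pointwise Comparison Principle).** *For the obstacle problem, the following hold a.e. in $T$.*

1. *$\tau_{n+1}\ge S_n(R_{S_n}\lambda+x_*-\psi)$ for all $n$. In particular, $\tau_\infty\ge\sup_nS_nR_{S_n}\lambda$ on the contact set.*
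2. *If $s_{n+1}\le\theta s_n$ for all $n$ and some $\theta\ge1$, then $\tau_\infty\le\tau_2+2\theta(c-\tau_1)_+$.*
3. *If $s_n\varphi_n\le\gamma$ for all $n$, then $\tau_\infty\le\tau_1+\gamma+2(c-\tau_1)_+$.*

*Proof.* Write $\lambda_n=\lambda_{\tau_n}$ and $W_n=\sum_{k\le n}s_k(x_k-x_*)$. By Lemma 1, $\varphi_k\le x_k-x_*$. Hence $\lambda_k\le\tau_{n+1}\le\tau_1+W_n$ for $k\le n$, and
$$AW_n=\sum_{k\le n}s_k(\lambda-\lambda_k)\ge S_n(\lambda-\tau_1-W_n).$$
Thus $(S_n+A)W_n\ge S_n(\lambda-\tau_1)$, which gives $W_n\ge S_nR_{S_n}\lambda-\tau_1$. On the other hand, $\varphi_k\ge x_k-\psi$ implies $\tau_{n+1}\ge\tau_1+W_n+S_n(x_*-\psi)$. This proves the first claim.

For the upper bounds, fix a rational $\alpha\ge\tau_1$ and put
$$z_n=(x_n-x^\alpha)_+,\qquad E=\{x^\alpha\ge\psi\},\qquad F=\{x^\alpha\le\psi\}.$$
The sequence $z_n$ is nonincreasing by Lemma 1. We have $z_n\le\varphi_n$ on $E$ and $\varphi_n\le z_n$ on $F$.

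Let $\lambda^\alpha$ be the function in (5) for $x^\alpha$, so that $A(x_n-x^\alpha)=\lambda^\alpha-\lambda_n$. Outside $E$ this is nonpositive, because $\lambda^\alpha=0$ there. On $E\cap\{z_n>0\}$ we have $x_n>\psi$, so it is at most $\alpha-\tau_n$. By (3),
$$Az_n\le(\alpha-\tau_n)1_{E\cap\{z_n>0\}}. \tag{6}$$

Suppose that $s_{n+1}\le\theta s_n$, and take $y_n=z_{n+1}$. On $E$ we have $\tau_{n+1}\ge\tau_1+\sum_{k\le n}s_kz_k\ge\tau_1+Y_n$. By (6), Lemma 2 applies with $\beta=\alpha-\tau_1$. Consequently, on $F$,
$$\tau_\infty=\tau_2+\sum_{n\ge1}s_{n+1}\varphi_{n+1}\le\tau_2+\theta\sup_NY_N\le\tau_2+2\theta(\alpha-\tau_1).$$

Suppose instead that $s_n\varphi_n\le\gamma$, and take $y_n=z_n$. On $E$ we have
$$\tau_n\ge\tau_1+Y_{n-1}\ge\tau_1+\tfrac12(Y_{n-1}+Y_n)-\tfrac\gamma2 .$$
Lemma 2 applies with $\beta=\alpha-\tau_1+\gamma/2$, and gives $\tau_\infty\le\tau_1+\gamma+2(\alpha-\tau_1)$ on $F$.

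Almost every $t$ with $c(t)<\alpha$ belongs to $F$. Letting $\alpha$ decrease to $\max\{c(t),\tau_1\}$ completes the proof. ∎

**Corollary 1.** *Let $s_{n+1}\le\theta s_n$ for all $n$. Then*
$$m\{\tau_\infty-\tau_2>\alpha\}\le\frac{2\theta\|\lambda\|}{\alpha}\quad(\alpha>0),\qquad \|\tau_\infty-\tau_2\|_p\le\frac{2\theta p}{p-1}\|\lambda\|_p\quad(1<p\le\infty),$$
*and $\tau_\infty\in L^1$ whenever $\lambda\in L\log L$. Furthermore,*
$$\|\varphi_{n+1}\|_1\le\frac{\|\lambda\|}{S_n},\qquad\|\tau_{n+2}\|_1\le\|\tau_2\|_1+\theta\|\lambda\|\Big(1+\ln\frac{S_n}{s_1}\Big).$$

*Proof.* Up to a null set, $\{c>\alpha\}$ is the increasing union of the sets $\{x^{\alpha'}>\psi\}$ as rational $\alpha'\downarrow\alpha$. Lemma 1 gives $\alpha\,m\{c>\alpha\}\le\|\lambda\|$, and for $\lambda\in L^1$ it gives
$$\alpha\,m\{c>\alpha\}\le\int_{\{c>\alpha\}}\lambda\,dm .$$
By Doob's argument [19, Ch. VII], this inequality implies $\|c\|_p\le\frac p{p-1}\|\lambda\|_p$, and it implies $c\in L^1$ if $\int\lambda\ln(1+\lambda)\,dm<\infty$. Now apply Theorem 1.

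Next, $\tau_{n+1}\ge S_n\varphi_{n+1}$ because $\varphi_k$ is nonincreasing. Integration over $\{\varphi_{n+1}>0\}$ and Lemma 1 give the bound on $\|\varphi_{n+1}\|_1$. The last bound follows by summation, since $s_k/S_k\le\ln(S_k/S_{k-1})$ for $k\ge2$. ∎

**Remark 1.** Corollary 1 allows geometric steps $s_n=\theta^n$. If $\|\lambda\|<\infty$, the violation then decays geometrically while the parameter stays bounded at almost every point. In the scalar method, failure of exactness sends the parameter to infinity everywhere.

**Remark 2.** Convexity alone does not give Theorem 1. Take $X=\mathbb R$, $f(x)=\frac12(x-1)^2$ and $g(x,t)=h(t)x$, with $h>0$ bounded and $\int h\,dm=1$. The scalar threshold equals $1$ everywhere. For $\tau_1=1/2$ and constant steps, $x_n=(1-\int\tau_nh\,dm)_+$ tends to zero, and $\tau_n-\tau_1$ is a multiple of $h$. Hence $\tau_\infty\ge h/(2\|h\|_2^2)$. The supremum of this function can be arbitrarily large, however small the steps are.

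For the Laplacian, both sides of Theorem 1 can be expressed through the Hardy–Littlewood maximal function.

**Theorem 2.** *Let $T\subset\mathbb R^d$ be bounded and open, $X=H_0^1(T)$, $A=-\Delta$ and $\psi\in H^1(T)$. Suppose that $s_{n+1}\le\theta s_n$ and $S_n\to\infty$.*

1. *If $\nu+\Delta\psi\le\mu$ for a finite measure $\mu\ge0$ on $T$, then $\tau_\infty\le C(1+M\mu)$ a.e.*
2. *If $\lambda$ has compact support in $T$, then $\tau_\infty\ge C^{-1}(1+M\lambda)$ a.e. on the contact set.*
3. *If the support of $\lambda$ is a compact subset of an open set $U$ on which $x_*=\psi$ a.e., then $\sup_n\|\tau_n\|_1<\infty$ if and only if $\lambda\in L\log L$.*

*In particular, if $\psi\in X$ and $\nu+\Delta\psi$ is a nonnegative measure with compact support in $T$, then $x_*=\psi$, $\lambda=\nu+\Delta\psi$, and*
$$C^{-1}(1+M\lambda)\le\tau_\infty\le C(1+M\lambda)\quad\text{a.e. in }T.$$

*Proof.* **Part 1.** Extend $w=(x^\alpha-\psi)_+$ by zero to $\mathbb R^d$. Let $0\le\zeta\in C_c^\infty(\mathbb R^d)$, and test the optimality condition for $x^\alpha$ with $\zeta\chi_\varepsilon(w)$. The function $\chi_\varepsilon(w)$ is an $H^1$-limit of functions in $C_c^\infty(T)$ with values in $[0,1]$. Therefore
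$$\int\chi_\varepsilon(w)\,\nabla w\cdot\nabla\zeta+\alpha\int\zeta\chi_\varepsilon(w)\le\langle\nu+\Delta\psi,\zeta\chi_\varepsilon(w)\rangle\le\int\zeta\,d\mu .$$
Letting $\varepsilon\to0$, we obtain
$$-\Delta w+\alpha1_{\{w>0\}}\le\mu\quad\text{in }\mathbb R^d. \tag{7}$$

Let $G$ be the Green function of $B(0,1/2)$ with pole at $0$, extended by zero. It is radially decreasing and belongs to $L^q(\mathbb R^d)$ for $q=1+1/d$. By (7) and the mean value inequality,
$$w(t)\le C\int_{B(t,1/2)}w\,dm+(G*\mu)(t)\quad\text{a.e.} \tag{8}$$
For $\alpha=\tau_1$ this gives $\varphi_1\le C(1+M\mu)$.

By Theorem 1, it remains to show that $c\le M\mu/\delta$ for some $\delta=\delta(d)>0$. Equivalently, we show that $w=0$ at each of its Lebesgue points where $M\mu\le\delta\alpha$. We may assume that $\alpha=1$ and that the point is the origin. Put
$$b(r)=r^{-d-2}\int_{B(0,r)}w\,dm .$$
We claim that $b(r)\le\delta$ implies $b(r/2)\le\delta$.

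The scaling $w\mapsto r^{-2}w(r\,\cdot)$ reduces the claim to $r=1$. Testing (7) with a cutoff function gives $m(\{w>0\}\cap B(0,1/2))\le C\delta$, while (8) gives $\|w\|_{L^q(B(0,1/2))}\le C\delta$. Here $C$ depends only on $d$. By Hölder's inequality,
$$b(1/2)\le C\delta^{1+1/(d+1)}\le\delta$$
for small $\delta$, which proves the claim. Since $b(r)\to0$ as $r\to\infty$, we get $b(r)\le\delta$ along a sequence $r\to0$. Hence $w(0)=0$.

**Part 2.** Put $r_n=S_n^{-1/2}$. If $B(t,2r_n)\subset T$, then the Green function of $S_n-\Delta$ in $T$ dominates that of this ball. By scaling,
$$S_nR_{S_n}\lambda(t)\ge C^{-1}r_n^{-d}\lambda(B(t,r_n)).$$
Since $S_{n+1}\le(1+\theta)S_n$, for every small $r$ some $r_n$ lies in $[r,\sqrt{1+\theta}\,r]$. If $r$ is small enough and $B(t,r)$ meets the support of $\lambda$, then also $B(t,2r_n)\subset T$. Theorem 1 now gives $\lambda(B(t,r))\le Cr^d\tau_\infty(t)$ a.e. on the contact set. Radii bounded away from zero contribute a bounded amount to $M\lambda$, and $\tau_\infty\ge\tau_1$.

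**Part 3.** Sufficiency follows from Corollary 1. Conversely, if $\tau_\infty\in L^1$, then $M\lambda\in L^1(U)$ by Part 2. The ball averages of $\lambda$ are dominated by $M\lambda$, so $\lambda$ is absolutely continuous. By Stein's theorem [20], a compactly supported function whose maximal function is integrable on a neighbourhood of its support belongs to $L\log L$. ∎

**Example 3.** In Example 1 let
$$\psi''(t)=\frac{1}{|t-\frac12|\,\ln^2|t-\frac12|}\quad\text{for }|t-\tfrac12|<\tfrac14,$$
and $\psi''=0$ elsewhere. This multiplier belongs to $L^1$ but not to $L\log L$, so the penalty function is globally exact. With constant steps, $\|\varphi_n\|_1\to0$ and $f(x_n)\le f_*$, so $x_n\to x_*$ by strong convexity. Nevertheless $\|\tau_n\|_1\to\infty$ by Theorem 2. Thus the boundedness question of [8] has a negative answer for state constraints, already for a linear-quadratic problem.

## 4 Exact Asymptotics near Isolated Active Points

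We now turn to problems like Example 2, whose multiplier is a sum of point masses. Let $T\subset\mathbb R^d$ be compact and equal to the closure of its interior, and let $g$ be continuous on $X\times T$. Let $x_*\in\operatorname{int}Q$ be a globally optimal solution satisfying the following assumptions.

**(A1)** The function $g(x_*,\cdot)$ vanishes exactly at the points $t_1,\dots,t_J\in\operatorname{int}T$, where $J\ge1$.

**(A2)** Put $g_j=g(\cdot,t_j)$. There are positive definite quadratic forms $q_j$ on $\mathbb R^d$ and bounded linear maps $P_j\colon X\to\mathbb R^d$ such that, as $(y,\xi)\to0$,
$$g(x_*+y,t_j+\xi)=g_j(x_*+y)+\langle P_jy,\xi\rangle-q_j(\xi)+o(\|y\|^2+|\xi|^2).$$

**(A3)** The functions $f$ and $g_j$ are $C^2$ near $x_*$, and the derivatives $g_j'(x_*)$ are linearly independent. For some $\lambda_j>0$, the Lagrangian $\mathcal L=f+\sum_j\lambda_jg_j$ satisfies $\mathcal L'(x_*)=0$, and $\mathcal L''(x_*)$ is coercive on $\bigcap_j\ker g_j'(x_*)$.

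Assumption (A2) holds if $g$ is $C^2$ and $\nabla^2_{tt}g(x_*,t_j)$ is negative definite. All three assumptions hold in Example 2, with $X=H^2_0(0,1)$ after subtracting $t(1-t)$.

Choose $e_j\in X$ with $\langle g_i'(x_*),e_j\rangle=\delta_{ij}$. Splitting $x-x_*$ into a combination of the $e_j$ and an element of the kernel in (A3), we find $\kappa>0$ such that
$$\mathcal L(x)\ge f_*+\kappa\|x-x_*\|^2-C\sum_jg_j(x)^2\quad\text{near }x_*. \tag{9}$$

We first construct the profile that $\tau_n$ will follow. Let $D_j(u)=\{\xi\mid q_j(\xi)<u\}$, so that $m(D_j(u))=\omega_ju^{d/2}$ for some $\omega_j>0$. Define $v_j>0$ by
$$\omega_jv_j^{1+d/2}=\frac{d(d+2)}{4(d+1)}\lambda_j. \tag{10}$$
For $S>0$ we always write $r=S^{-1/(d+2)}$. Put
$$\bar\varphi_S(t)=\sum_j\big(v_jr^2-q_j(t-t_j)\big)_+,\qquad\bar\tau_S=\int_0^S\bar\varphi_{S'}\,dS',\qquad\bar x_S=x_*+r^2\sum_jv_je_j .$$
Integration gives $\bar\tau_S(t)=r^{-d}\sum_j\sigma_j((t-t_j)/r)$, where
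$$\sigma_j(\xi)=\begin{cases}\frac{d+2}{d}v_j-q_j(\xi),&q_j(\xi)\le v_j,\\[2pt] \frac2d\,v_j^{1+d/2}q_j(\xi)^{-d/2},&q_j(\xi)\ge v_j.\end{cases} \tag{11}$$
Each $\sigma_j$ is even, positive, continuous and square integrable. In particular, $\|\bar\tau_S\|_2=O(r^{-d/2})$.

Define
$$\Lambda_j(u)=\int_{D_j(u)}\sigma_j\,d\xi,\qquad\Pi_j(u)=\int_{D_j(u)}\sigma_jq_j\,d\xi .$$
The choice (10) ensures that
$$\Lambda_j(v_j)=\Big(\frac{d+2}{d}-\frac{d}{d+2}\Big)\omega_jv_j^{1+d/2}=\lambda_j .$$
Finally, let $N_S=\bigcup_j(t_j+rD_j(2v_j))$.

**Lemma 3.** *Let $S\to\infty$ along a sequence. Let $x=x(S)\to x_*$ and $\tau=\tau(S)\ge0$ satisfy*
$$\|\tau-\bar\tau_S\|_2=o(r^{-d/2}),\qquad\Phi_\tau(x)\le\Phi_\tau(\bar x_S).$$
*Then $\Phi_\tau(x)=\Phi_\tau(\bar x_S)+o(r^2)$, and*
$$\varphi(x)=0\ \text{ outside }N_S\ \text{ for large }S,\qquad\|\varphi(x)-\bar\varphi_S\|_\infty=o(r^2). \tag{12}$$
*The points $\bar x_S$ also satisfy (12).*

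*Proof.* The assumption on $\tau$ implies that $r^d\tau(t_j+r\,\cdot)\to\sigma_j$ in $L^2$ on bounded sets. Write $y=x-x_*$ and $\delta_j=g_j(x)-v_jr^2$.

**Step 1.** Consider any sequence of points $x$ for which
$$\|y\|=o(r),\qquad\delta_j=o(r^2)\quad\text{for all }j. \tag{13}$$
The points $\bar x_S$ are one such sequence. By (A2), on a fixed neighbourhood of $t_j$,
$$g(x,t_j+\xi)\le v_jr^2-\tfrac34q_j(\xi)+o(r^2).$$
Outside these neighbourhoods $g(x,\cdot)<0$ for large $S$, by (A1) and compactness. So $\varphi(x)$ vanishes outside $N_S$. For $|\xi|=O(r)$, assumption (A2) gives $g(x,t_j+\xi)=v_jr^2-q_j(\xi)+o(r^2)$. This proves (12).

Since $\int_{N_S}\tau\,dm=O(1)$, it follows that
$$\int\tau\varphi(x)\,dm=r^2\sum_j\big(\lambda_jv_j-\Pi_j(v_j)\big)+o(r^2).$$
Also $f(x)=\mathcal L(x)-\sum_j\lambda_jg_j(x)=f_*-r^2\sum_j\lambda_jv_j+o(r^2)$. Hence
$$\Phi_\tau(x)=f_*-r^2\sum_j\Pi_j(v_j)+o(r^2). \tag{14}$$
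It therefore suffices to prove (13) for the points in the lemma.

**Step 2.** Fix a small $\varepsilon>0$. Put $u_j=v_j+\varepsilon$ if $\delta_j\ge0$, and $u_j=v_j-\varepsilon$ otherwise. The numbers $\eta_j=|\Lambda_j(u_j)-\lambda_j|$ lie between $\varepsilon/C$ and $C\varepsilon$, with $C$ independent of $\varepsilon$. Let
$$\rho=r^2+\|y\|^2+\sum_j|\delta_j| .$$

We bound $\varphi(x)$ from below by $g(x,\cdot)$ on the disjoint sets $t_j+rD_j(u_j)$, and by zero elsewhere, and then insert (A2). Since $\sigma_j$ is even, the term containing $P_j$ integrates to $o(r\|y\|)$. Thus
$$\Phi_\tau(x)\ge\mathcal L(x)+\sum_j\Big[\big(\Lambda_j(u_j)-\lambda_j\big)g_j(x)-r^2\Pi_j(u_j)\Big]+o(\rho).$$
On the shell between $D_j(u_j)$ and $D_j(v_j)$ we have $|q_j-v_j|\le\varepsilon$, so
$$\big|\Pi_j(u_j)-\Pi_j(v_j)-v_j(\Lambda_j(u_j)-\lambda_j)\big|\le\varepsilon\eta_j .$$
Therefore the $j$-th bracket is at least $\eta_j(|\delta_j|-\varepsilon r^2)-r^2\Pi_j(v_j)$.

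Now use (9), in which $g_j(x)^2=o(\rho)$ because $g_j(x)\to0$. Comparing with (14) for $\bar x_S$, we obtain
$$\kappa\|y\|^2+\frac{\varepsilon}{C}\sum_j|\delta_j|\le C\varepsilon^2r^2+o(\rho).$$
The terms $o(\|y\|^2)$ and $o(|\delta_j|)$ can be absorbed on the left. Hence $\limsup\|y\|^2/r^2\le C\varepsilon^2$ and $\limsup|\delta_j|/r^2\le C\varepsilon$. Letting $\varepsilon\to0$ gives (13). ∎

**Theorem 3.** *Assume (A1)–(A3), and put $\lambda=\sum_j\lambda_j\delta_{t_j}$. Suppose that $x_n\to x_*$, $S_n\to\infty$, and $s_n\|\varphi_n\|_\infty\le\gamma$ for all $n$. Then the following hold.*

1. *For $t\notin\{t_1,\dots,t_J\}$ the sequence $\tau_n(t)$ is eventually constant, and*
$$\tau_\infty(t)\sim\frac{d+2}{2(d+1)}\cdot\frac{\lambda_j}{m\big(D_j(q_j(t-t_j))\big)}\qquad\text{as }t\to t_j .$$
*For $d=1$ this reads $\tau_\infty(t)\sim\dfrac{3\lambda_j}{8|t-t_j|}\sim\dfrac34M\lambda(t)$.*

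2. *$\|\varphi_n\|_\infty\sim(\max_jv_j)\,S_n^{-2/(d+2)}$.*

3. *In the weak$^*$ topology of measures on $T$,*
$$S_n\varphi_n\to\frac{d}{2(d+1)}\lambda,\qquad\frac{\tau_n}{\ln S_n}\to\frac{d}{2(d+1)}\lambda .$$

*In particular,*
$$\|\tau_n\|_1\sim\frac{d(d+2)}{4(d+1)}\Big(\sum_j\lambda_j\Big)\ln\frac1{\|\varphi_n\|_\infty}. \tag{15}$$

*Proof.* For $S\in(S_{n-1},S_n]$ put $n(S)=n$ and
$$\tilde\tau_S=\tau_n+(S-S_{n-1})\varphi_n,\qquad z_S=\tilde\tau_S-\bar\tau_S .$$
Then $0\le\tilde\tau_S-\tau_n\le\gamma$, and $n(S)\to\infty$ as $S\to\infty$. The curve $z_S$ is locally absolutely continuous in $L^2$, with derivative $\varphi_n-\bar\varphi_S$. Denoting the inner product of $L^2$ by $(\cdot,\cdot)$, we have
$$\frac12\frac{d}{dS}\|z_S\|_2^2=\big(\tau_n-\bar\tau_S,\varphi_n-\varphi(\bar x_S)\big)+\big(\tilde\tau_S-\tau_n,\varphi_n-\varphi(\bar x_S)\big)+\big(z_S,\varphi(\bar x_S)-\bar\varphi_S\big). \tag{16}$$

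The first term on the right equals
$$\big[\Phi_{\tau_n}(x_n)-\Phi_{\tau_n}(\bar x_S)\big]+\big[\Phi_{\bar\tau_S}(\bar x_S)-\Phi_{\bar\tau_S}(x_n)\big].$$
The first bracket is nonpositive for large $S$, because $\bar x_S\in Q$. Along any sequence on which the second bracket is nonnegative, Lemma 3 with $\tau=\bar\tau_S$ shows that it is $o(r^2)$. So the first term in (16) is at most $o(r^2)$.

The second term in (16) is at most $\gamma\|\varphi_n\|_1$. The third is at most $\|z_S\|_2\,o(r^{2+d/2})$, by (12) for $\bar x_S$.

Let $Z(S)=\max_{1\le S'\le S}\|z_{S'}\|_2$. The integrals of $r^2$ and $r^{2+d/2}$ over $[1,S]$ diverge, with orders $r^{-d}$ and $r^{-d/2}$ respectively. Moreover,
$$\int_0^S\|\varphi_{n(S')}\|_1\,dS'\le\|\tilde\tau_S\|_1\le C\big(Z(S)+r^{-d/2}\big).$$
Integrating (16) therefore gives
$$Z(S)^2\le o(r^{-d})+Z(S)\,o(r^{-d/2}),$$
so $Z(S)=o(r^{-d/2})$. Hence $\|\tau_{n(S)}-\bar\tau_S\|_2=o(r^{-d/2})$, and Lemma 3 applies to $\tau=\tau_{n(S)}$ and $x=x_{n(S)}$. It yields
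$$\varphi_{n(S)}=0\ \text{ outside }N_S\ \text{ for large }S,\qquad\|\varphi_{n(S)}-\bar\varphi_S\|_\infty=o(r^2). \tag{17}$$
Taking $S=S_n$ proves the second claim. Since $N_S$ shrinks to the active points, $\tau_n(t)$ is eventually constant at every other point.

Let $t=t_j+\xi$ with $\xi\to0$. Then
$$\tau_\infty(t)=\tau_1+\int_0^\infty\varphi_{n(S)}(t)\,dS .$$
By (17), the difference $\varphi_{n(S)}(t)-\bar\varphi_S(t)$ vanishes for $S>C|\xi|^{-(d+2)}$, and it is $o(S^{-2/(d+2)})$ uniformly in $t$. Its integral is thus $o(|\xi|^{-d})$. Together with (11), this gives
$$\tau_\infty(t)=\tfrac2d\,v_j^{1+d/2}q_j(\xi)^{-d/2}+o(|\xi|^{-d}),$$
which by (10) is the first claim.

Finally, for large $S$ the $j$-th summand of $\bar\varphi_S$ has integral
$$\frac{2}{d+2}\,\omega_j(v_jr^2)^{1+d/2}=\frac{d}{2(d+1)}\cdot\frac{\lambda_j}{S},$$
while $\|\varphi_{n(S)}-\bar\varphi_S\|_1=o(r^{d+2})=o(1/S)$. So $S\varphi_{n(S)}\to\frac{d}{2(d+1)}\lambda$ weakly$^*$. Integration in $S$, together with $\tau_{n+1}-\tau_n\le\gamma$, gives the limit of $\tau_n/\ln S_n$. Formula (15) follows from the second and third claims. ∎

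**Remark 3.** Once $x_n\to x_*$, both step rules of [8] satisfy the hypotheses of Theorem 3. This convergence holds under the usual compactness and well-posedness conditions, by the argument of [8, Theorem 4].

Indeed, suppose that $\inf_ns_n>0$ and that the functions $g(x_n,\cdot)$ are uniformly bounded and equicontinuous. If $\|\varphi_n\|_\infty\not\to0$, then a subsequence of $\varphi_n$ is bounded away from zero on a fixed ball. Along it $\int(\tau_n-\tau_1)\varphi_n\,dm\to\infty$, although this integral is at most $f_*-\Phi_{\tau_1}(x_1)$. Thus $\|\varphi_n\|_\infty\to0$. Since $f(x_n)\le f_*$, we get $x_n\to x_*$ whenever every sequence in $Q$ with these two properties converges to $x_*$.

In Example 2 these conditions follow from strong convexity and the embedding $H^2\subset C^1$. For any constant step we therefore obtain
$$\tau_\infty(t)\sim\frac{18(1-4\ell)}{|t-\frac12|},\qquad\|\tau_n\|_1\sim12(1-4\ell)\ln n .$$

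**Remark 4.** A scalar parameter must be exponentially larger than (15). Let $x$ be close to $x_*$, minimize $\Phi_\alpha$ on $Q$ for a constant $\alpha$, and satisfy $\|\varphi(x)\|_\infty\le\varepsilon$ for a small $\varepsilon>0$. By (9), $\Phi_\alpha(x)\ge f(x)\ge f_*-C\varepsilon$. On the other hand, by (12),
$$\Phi_\alpha(\bar x_S)\le f_*-r^2\sum_j\lambda_jv_j+o(r^2)+C\alpha r^{d+2}.$$
Taking $r^2$ to be a large fixed multiple of $\varepsilon$ gives $\alpha\ge\varepsilon^{-d/2}/C$. The adaptive method reaches the same accuracy with $\|\tau_n\|_1$ of order $\ln(1/\varepsilon)$, and it is not told where the active points are.

**Remark 5.** We do not know the least constant that can replace $2$ in Theorem 1. Our results also do not cover boundary arcs of state constraints of order two or higher, where the maximum principle fails and the active points are not isolated.
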